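# Single-Band Approximate Stackelberg Equilibria for Energy Efficient Heterogeneous Networks with Co-Tier Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haddad, Wiecek, Habachi and Hayel studied the energy efficiency game between a macro cell (the leader) and $F$ small cells (the followers) on $K$ carriers. For small cells that do not interfere with one another, they gave a procedure for a Stackelberg equilibrium with one band per player. We remove this restriction, keeping their convention that interference gains depend on the transmitter and the carrier. Let $\delta$ measure the relative co-tier interference of one small cell. The total interference is not restricted.

For $\delta<1/2$, the leader's utility at any exact equilibrium is matched by a single-band profile in which each follower loses at most a fraction $2\delta$ of its best-response utility. The order $\delta$ is optimal. Suppose next that $\delta\ln(KF/\delta)$ is small, the efficiency function is the standard one, and the followers have a pure equilibrium for some leader strategy, as they do whenever $K\ge F$. Then a polynomial-time procedure finds a single-band profile with a fraction $1-O(\delta)$ of the leader's optimal utility and follower loss $O((\delta\ln(KF/\delta))^{2/3})$. The exponent $2/3$ is optimal unless P = NP.

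## I. Introduction

Small cells reuse the spectrum of the macro cell that covers them. In a dense deployment, each of them is disturbed both by the macro cell (cross-tier interference) and by the other small cells (co-tier interference).

Haddad et al. [1] modelled downlink power control in such a network as a Stackelberg game with the bits-per-joule utility of [2]. Their main result [1, Prop. 2] is a procedure for an equilibrium in which each player transmits on one carrier. It assumes that there is no co-tier interference, that $K\ge F+1$, and that the efficiency function satisfies two conditions (A1) and (A2). Without co-tier interference, the followers solve separate optimization problems. With it, they play a game that may have several pure equilibria or none [3].

Exact hierarchical solutions are known for one carrier [4] and for one follower [5]. In [6], many users move in sequence and are placed on distinct carriers, with an error that depends on the gain ratios. The abstract of the conference version of [1] also announces a multi-tier deployment. We have not seen that version's full text, and our comparisons refer to the arXiv version. Outside wireless networks, Cummings et al. [7] optimize a linear objective over approximate equilibria of large aggregative games, in time exponential in the number of aggregates, which here is $K$. Hardness results for a leader in singleton congestion games appear in [8].

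In this paper, we extend [1, Prop. 2] to small cells that interfere with each other. The relevant parameter is the *footprint* $\delta$ of a single small cell, defined in (3).

- An exact Stackelberg equilibrium exists for every $\delta$ if $K\ge F$ and the efficiency function has zero slope at the origin (Proposition 2).
- For $0<\delta<1/2$, one band per player costs the leader nothing, provided the followers accept a relative loss $2\delta$ (Proposition 3).
- If the followers have an equilibrium for some leader strategy and $\delta\ln(KF/\delta)$ is small, a single-band approximate equilibrium can be computed in time polynomial in both $K$ and $F$. For the standard efficiency function, the followers lose $O((\delta\ln(KF/\delta))^{2/3})$ (Proposition 4, the main result).
- The order $\delta$ in Proposition 3 is necessary. For the standard efficiency function, the exponent $2/3$ is also necessary unless P = NP (Propositions 5 and 6).

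Several of our tools are classical. The existence proof uses the market-clearing prices of Shapley and Shubik [9]. Our auction adapts the ascending process of Kelso and Crawford [10], and comparison with a feasible power vector goes back to Yates [11]. Exponential weights on machines, and allocation rules that raise job sizes to a power, are used in load balancing [12], [13].

## II. System Model

There are $K\ge2$ carriers, a macro cell indexed by $0$, and small cells $i=1,\dots,F$. Player $n$ chooses a nonzero power vector $\mathbf p_n=(p_n^1,\dots,p_n^K)\ge0$. On carrier $k$ it has direct gain $g_n^k>0$ and interference gain $h_n^k\ge0$, with $h_0^k>0$. The noise variance is $\sigma^2>0$. A coefficient $\rho\ge0$ gives the strength of the co-tier interference. Put

$$
y^k=\sum_{i=1}^F h_i^kp_i^k,\qquad t^k=\sigma^2+h_0^kp_0^k,\qquad T^k=t^k+\rho y^k .
$$

We call $T^k$ the *level* of carrier $k$. The SINRs are

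$$
\gamma_0^k=\frac{g_0^kp_0^k}{\sigma^2+y^k},\qquad
\gamma_i^k=\frac{g_i^kp_i^k}{T^k-\rho h_i^kp_i^k}. \tag{1}
$$

The case $\rho=0$ is the dense model of [1]. For $\rho=1$, every transmitter interferes fully with every other player. A profile is *single-band* if each player uses exactly one carrier.

## III. Network Energy Efficiency

As in [1]–[3], player $n$ has rate $R_n>0$ and utility

$$
u_n=R_n\,\frac{\sum_k f(\gamma_n^k)}{\sum_k p_n^k}. \tag{2}
$$

The efficiency function $f:[0,\infty)\to[0,1]$ is continuous and increasing, with $f(0)=0$. We assume that $\varphi(x)=f(x)/x$ increases strictly up to a point $\gamma^*>0$ and decreases strictly afterwards. This holds for sigmoidal $f$ [14]. The *standard* function $f(x)=(1-e^{-x})^M$, $M>1$, also satisfies $f'(0^+)=0$ and $f''(\gamma^*)<0$.

The footprint is

$$
\delta=\rho\,\gamma^*\max_{i\ge1,\;k}\frac{h_i^k}{g_i^k}. \tag{3}
$$

A small cell operating at SINR $\gamma^*$ adds to its carrier at most $\delta$ times the noise and interference that it receives there. We put no bound on $F\delta$, so co-tier interference may dominate the noise even when $\delta$ is small.

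Replacing $g_n^k$ by $g_n^k/\gamma^*$ and $f(x)$ by $f(\gamma^*x)$ changes no utility. **From now on, $\gamma^*=1$.** We write $a_i^k=h_i^k/g_i^k$, so that $\rho a_i^k\le\delta$.

## IV. The Game Formulation

### A. The non-cooperative game of the small cells

A profile is *$\varepsilon$-admissible* if every follower obtains at least $1-\varepsilon$ times the utility of its best response to the other players. It is *admissible* if this holds with $\varepsilon=0$. In that case the followers play a pure Nash equilibrium given $\mathbf p_0$. The game is *feasible* if it has an admissible profile.

### B. The hierarchical game

The leader chooses $\mathbf p_0$ first. Its value is

$$
V=\sup\{u_0(\mathbf p):\ \mathbf p\text{ admissible}\}.
$$

A *Stackelberg equilibrium* is an admissible profile that attains $V$. This is the usual optimistic definition [8]. The supremum ranges over all multi-band strategies of the leader and all pure equilibria of the followers.

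## V. Network Model without Co-Tier Interference

For comparison, we first record the case $\rho=0$. The threshold idea is that of [1], stated here in a form that does not need (A1) or (A2). Define

$$
\tau_i^k=\frac{\sigma^2}{h_0^k}\left(\frac{g_i^k}{\max_{l\ne k}g_i^l}-1\right),\qquad
A^k(p)=\sum_{i:\ \tau_i^k>p}a_i^k .
$$

**Proposition 1.** *If $\rho=0$, then*

$$
V=\max_k\ \sup_{p>0}\ \frac{R_0}{p}\,
f\!\left(\frac{g_0^kp}{\sigma^2+A^k(p)(\sigma^2+h_0^kp)}\right).
$$

*For every $k$ and $p$, the displayed utility is attained by a single-band admissible profile.*

Here the leader's power on other carriers can only push followers onto carrier $k$. When $\rho>0$, it may push a harmless follower onto $k$ and thereby drive a harmful one away. Proposition 5 shows that the leader may then need all $K$ carriers.

## VI. Dense Network Model with Co-Tier Interference

We begin with existence, which needs no bound on the interference.

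**Proposition 2.** *Let $\rho\ge0$.*

1. *If $K\ge F$, the game is feasible.*
2. *If the game is feasible and $f'(0^+)=0$, it has a Stackelberg equilibrium.*
3. *If $K<F$ and $\rho>0$, there are gains for which the game is infeasible.*

The single-band property survives once the followers accept a small loss. The bound does not depend on $K$, $F$ or the total interference.

**Proposition 3.** *Let $0<\delta<1/2$. For every admissible profile $\bar{\mathbf p}$ there is a single-band $2\delta$-admissible profile $\mathbf p$ with $u_0(\mathbf p)\ge u_0(\bar{\mathbf p})$.*

The proof starts from $\bar{\mathbf p}$, so it does not show how to find a good profile. Both that proof and our procedure use the following routine.

**The auction.** Its data are a step $\xi>0$, numbers $t^k>0$, weights $w_i^k\in[0,\xi]$, coefficients $b_i^k>0$, and initial *posted levels* $0<P^k\le t^k$. Each carrier keeps a list of marked followers, initially empty.

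The price of carrier $k$ for follower $i$ is $(1+\xi)P^k$ if $i$ is marked at $k$, and $P^k$ otherwise. Follower $i$ always sits at the carrier $m(i)$ that minimizes $b_i^k$ times its price, breaking ties by a fixed order of its own. Let $W^k=\sum_{i:m(i)=k}w_i^k$.

While some carrier $k$ has $t^k+W^kP^k>P^k$, make one step at such a carrier:

- if some follower sitting at $k$ is unmarked at $k$, mark one such follower;
- otherwise, multiply $P^k$ by $1+\xi$ and erase the marks at $k$.

For $0<\xi\le1$, set

$$
L=\ln\frac{9KF^2}{\xi^2},\qquad z=(\xi L)^{1/3},\qquad
\beta=\frac{\xi}{z},\qquad \eta=3z,\qquad Q=\frac{3K}{\xi}.
$$

Also let $\omega(x)=1-\varphi(e^{-x})/\varphi(1)$ for $x\ge0$. This function is increasing and tends to $0$ with $x$. It is $O(x^2)$ if $f$ is twice differentiable at $1$.

**Proposition 4.** *Suppose the game is feasible. Let $0<\xi\le1$ satisfy $\xi\ge4\delta$ and $z\le1/8$. There is a finite $\Delta_0\ge1$, depending only on the game, such that the following procedure has the properties below for every $\Delta\ge\Delta_0$.*

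1. *List the triples $(k,p,\alpha)$ in which $k$ is a carrier, $\alpha\in\{a_i^k:a_i^k>0\}\cup\{1\}$, and*
$$
p=\frac{\xi\sigma^2(1+\xi)^j}{g_0^k+h_0^k},\qquad
j=0,1,\dots,\left\lceil\log_{1+\xi}\frac{2\Delta}{\xi}\right\rceil .
$$
2. *For each triple, give the leader power $p$ on carrier $k$ and zero elsewhere. This fixes the numbers $t^l$. Define the scores*
$$
v_i^k=Q\left(\min\Big\{\frac{a_i^k}{\alpha},2F\Big\}+\frac{\xi}{F}\right),\qquad
v_i^l=\rho a_i^l+\frac{\xi}{F}\quad(l\ne k).
$$
3. *Run the auction from $P^l=t^l$, with $b_i^l=(v_i^l)^\beta/g_i^l$ and $w_i^l=e^{-\eta}\rho a_i^l$ for all $l$. Discard the run if a posted level exceeds $2\Delta\sigma^2$.*
4. *At the end of a run, give follower $i$ power $e^{-\eta}P^{m(i)}/g_i^{m(i)}$ on carrier $m(i)$ and zero elsewhere.*
5. *Among the profiles obtained, return one, $\mathbf p$, with the largest $u_0$.*

*Then:*

*(i) $\mathbf p$ is single-band and $\varepsilon$-admissible, with $\varepsilon=\omega(3z)+2z^2$.*

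*(ii) $u_0(\mathbf p)\ge e^{-\xi}V$.*

*(iii) Every power vector of the leader extends to a $2\delta$-admissible profile in which the leader obtains at most $e^{\xi}u_0(\mathbf p)$.*

*(iv) The procedure uses $O(K^3F^2\xi^{-2}\ln^2(2\Delta/\xi))$ arithmetic operations and function evaluations. For a fixed standard $f$, rational $\xi$ and rational normalized data, one can take $\ln\Delta$ polynomial in the input length. The procedure can then be implemented in time polynomial in that length and $1/\xi$.*

For the standard $f$ and $\xi=4\delta>0$, the leader loses at most a fraction $4\delta$ of $V$, and each follower loses

$$
\varepsilon=O\big((\delta\ln(KF/\delta))^{2/3}\big).
$$

Part (iii) covers the deviations of the leader after which the followers have no exact equilibrium. When $\rho=0$, the step $\xi$ may be taken arbitrarily small. Conditions (A1), (A2) and $K\ge F+1$ are not used.

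The procedure rests on two distortions. The factor $(v_i^l)^\beta$ steers nearly indifferent followers towards carriers on which they cause little interference, at a cost of order $\beta L$. The factor $e^{-\eta}$ lowers all their powers, which absorbs an error of order $\xi/\beta$ in the loads. Since $\varphi$ is stationary at $1$, this costs only order $(\xi/\beta)^2$. Balancing the two costs gives the exponent $2/3$.

## VII. Worst-Case Illustrations

Two families of networks show the limits of these results. The first shows that exact equilibria can be far from single-band, however small $\delta$ is.

**Proposition 5.** *Let $K\ge2$, $G\ge2$ and $0<\delta\le1-\varphi(1/2)/\varphi(1)$. There is a game with two followers, $K$ carriers and footprint $\delta$ in which $V\ge R_0f(1)/4$, while $u_0\le R_0/G$*

- *at every admissible profile in which the leader leaves some carrier unused, and*
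- *at every single-band $\frac{\delta}{24G}$-admissible profile.*

Take $G=8/f(1)$. A follower loss of order $\delta$ is then necessary for a single-band profile to give the leader more than half of $V$. So Proposition 3 is optimal up to a constant factor.

The second family shows that such profiles cannot be found efficiently.

**Proposition 6.** *Suppose $f''(1)<0$. There is a constant $\kappa>0$, depending only on $f$, with the following property. Given a 3-CNF formula and integers $d,G\ge2$, one can construct a game with $\delta=d^{-3}$ and $K\ge F+1$, in time polynomial in the formula size, $d$ and $\ln G$, such that:*

- *if the formula is satisfiable, then $V\ge R_0f(1)/2$;*
- *otherwise, every $\kappa\delta^{2/3}$-admissible profile, single-band or not, has $u_0\le R_0/G$.*

Hence it is NP-hard to find a $\kappa\delta^{2/3}$-admissible profile that gives the leader any fixed positive fraction of $V$. Taking $d$ equal to the formula size gives $\ln(KF)=O(\ln(1/\delta))$. For the standard $f$ and large formulas, Proposition 4 achieves loss $O((\delta\ln(1/\delta))^{2/3})$ on these same games.

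## VIII. Conclusion

We have extended the single-band equilibrium of [1] to networks whose small cells interfere with one another. For small footprint $\delta$ and the standard efficiency function, two different scales appear. A follower loss of order $\delta$ is necessary and sufficient for a single-band profile to preserve the leader's equilibrium utility. A loss of order $\delta^{2/3}$, up to a logarithmic factor, is sufficient for computing a nearly optimal profile in polynomial time, and is necessary unless P = NP.

We have not optimized the constants. The logarithmic gap, computation for large footprints, and receiver-dependent interference gains are left open.

## Appendix

We start with three lemmas. Define the *cost* of carrier $k$ for follower $i$ by

$$
c_i^k=\frac{T^k-\rho h_i^kp_i^k}{g_i^k}.
$$

It does not depend on $\mathbf p_i$, and $\gamma_i^k=p_i^k/c_i^k$. The first part of Lemma 1 is essentially due to [3].

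**Lemma 1.** *The best-response utility of follower $i$ is $R_i\varphi(1)/\min_l c_i^l$. It is attained exactly when $p_i^k=c_i^k=\min_l c_i^l$ on every carrier $k$ that $i$ uses.*

*In an $\varepsilon$-admissible profile, each follower uses at least one carrier $m$, called a main carrier, such that*

$$
\varphi(\gamma_i^m)\ge(1-\varepsilon)\varphi(1),\qquad (1-\varepsilon)c_i^m\le\min_l c_i^l .
$$

*Proof.* By (2), $u_i/R_i$ is the power-weighted average of $\varphi(\gamma_i^k)/c_i^k$ over the carriers used. The function $\varphi$ has its unique maximum at $1$, which gives the first part. For the second, take a carrier whose term is at least the average. ∎

The same averaging, together with $f\le1$ and $\varphi\le f(1)\le1$, gives

$$
\frac{u_0}{R_0}\le\max_{k:\,p_0^k>0}\frac{f(\gamma_0^k)}{p_0^k},\qquad
\frac{f(\gamma_0^k)}{p_0^k}\le\min\Big\{\frac1{p_0^k},\ \frac{g_0^k}{\sigma^2+y^k}\Big\}. \tag{4}
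$$

In an admissible profile, let $I_k$ be the set of followers using carrier $k$. Lemma 1 gives

$$
p_i^k=\frac{T^k}{g_i^k+\rho h_i^k}\quad(i\in I_k),\qquad
T^k\Big(1-\sum_{i\in I_k}\frac{\rho h_i^k}{g_i^k+\rho h_i^k}\Big)=t^k. \tag{5}
$$

Let $\zeta$ be the smallest positive value of the bracket in (5), over all carriers and all sets of followers. Then $T^k\le t^k/\zeta$ in every admissible profile.

Call a profile *$\xi$-stable* if every follower $i$ has a carrier $m$ with

$$
\frac{T^m}{g_i^m}\le e^{\xi}\min_l\frac{T^l}{g_i^l},\qquad
p_i^m\ge e^{-\xi}\,\frac{T^m}{g_i^m}. \tag{6}
$$

By (5) and $p_i^m\le c_i^l\le T^l/g_i^l$, every admissible profile is $\delta$-stable.

**Lemma 2.** *At every stage of the auction, for all $i$ and $l$,*

$$
b_i^{m(i)}P^{m(i)}\le(1+\xi)\,b_i^lP^l, \tag{7}
$$

$$
t^l+W^lP^l\ge(1-\xi)P^l. \tag{8}
$$

*At most $F+1$ steps are made at a carrier for each value of its posted level.*

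*Proof.* Inequality (7) and the last claim follow directly from the rules.

For (8), consider $t^l/P^l+W^l$. It is at least $1$ initially, and it exceeds $1$ just before a step at $l$. A marking step moves at most one follower, so it lowers this quantity by at most $\xi$.

Raising $P^l$ moves nobody. The followers at $l$ were all marked, so their prices are unchanged, and the prices of $l$ for the others do not fall. After the raise, the quantity is therefore at least $1/(1+\xi)\ge1-\xi$. Steps at other carriers cannot decrease $W^l$. ∎

**Lemma 3.** *Let $0<\delta<1/2$ and let $\bar{\mathbf p}$ be admissible, with associated quantities $\bar t^l$ and $\bar T^l$. Let $\mathbf p_0$ be a leader vector and $\lambda\ge1$ a number with $t^l\le\lambda\bar t^l$ for all $l$. Then $\mathbf p_0$ extends to a $2\delta$-admissible, $4\delta$-stable profile in which each follower uses one carrier and $T^l\le\lambda\bar T^l$ for all $l$.*

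*Proof.* Choose a carrier $\bar m(i)$ used by $i$ in $\bar{\mathbf p}$. Set $\hat g_i^l=g_i^l+\rho h_i^l$ if $l=\bar m(i)$, and $\hat g_i^l=g_i^l$ otherwise. Put

$$
S^l=\lambda\bar T^l,\qquad b_i^l=1/\hat g_i^l,\qquad w_i^l=\rho h_i^l/\hat g_i^l\le\delta .
$$

By Lemma 1 and (5), the carrier $\bar m(i)$ minimizes $b_i^lS^l$, and

$$
t^l+S^l\sum_{i:\,\bar m(i)=l}w_i^l\le S^l. \tag{9}
$$

Run the auction with step $\delta$, letting follower $i$ break ties in favour of $\bar m(i)$. Start from $P^l=S^l(1+\delta)^{-j_l}$, where the integer $j_l\ge0$ is large enough that $P^l\le t^l$.

We claim that no step is made at a carrier $l$ with $P^l=S^l$. Just before the first such step, no price on any carrier $l'$ exceeds $S^{l'}$, and all prices on $l$ equal $S^l$. So only followers with $\bar m(i)=l$ can sit at $l$, and (9) shows that no step is due. Hence the auction stops, with $P^l\le S^l$ for all $l$.

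Give follower $i$ the power $p_i=P^m/\hat g_i^m$ on $m=m(i)$. Then $T^l=t^l+W^lP^l\in[(1-\delta)P^l,P^l]$. It follows that

$$
(1-2\delta)p_i\le\frac{(1-2\delta)P^m}{g_i^m}\le c_i^m\le\frac{(\hat g_i^m-\rho h_i^m)p_i}{g_i^m}\le p_i .
$$

For every $l$, inequality (7) gives

$$
\frac{T^l}{g_i^l}\ge\frac{1-\delta}{1+\delta}\,p_i\ge(1-2\delta)p_i .
$$

So all costs of follower $i$ are at least $(1-2\delta)p_i$. Its SINR is at least $1$, so its utility is at least $R_if(1)/p_i$. By Lemma 1, the profile is $2\delta$-admissible.

Finally, $T^m/g_i^m\le(1+\delta)p_i$ and $(1+\delta)^2/(1-\delta)\le e^{4\delta}$. This gives (6) with $4\delta$ in place of $\xi$. ∎

### A. Proof of Proposition 1

Take an admissible profile, a carrier $k$ attaining the maximum in (4), and $p=p_0^k$. If $\tau_i^k>p$, then $t^k/g_i^k<\sigma^2/g_i^l\le t^l/g_i^l$ for all $l\ne k$. So follower $i$ uses $k$ with power $t^k/g_i^k$. Hence $y^k\ge A^k(p)t^k$, which gives the upper bound.

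Conversely, let the leader use only $k$, with power $p$. Each follower with $\tau_i^k\le p$ has a best response on a single other carrier. With these responses, $y^k=A^k(p)t^k$. ∎

### B. Proof of Proposition 2

*Part 1.* Choose an injection $m$ from followers to carriers that maximizes $\sum_i\ln g_i^{m(i)}$. Linear programming duality for the assignment problem gives numbers $s_i$ and $\pi_k\ge0$ with $s_i+\pi_k\ge\ln g_i^k$, and equality when $k=m(i)$.

Let the leader choose its powers so that $t^k=2\sigma^2e^{\pi_k}$. Let follower $i$ use power $t^{m(i)}/g_i^{m(i)}$ on $m(i)$. It is the only follower there, so

$$
p_i^{m(i)}=c_i^{m(i)}\le t^k/g_i^k\le c_i^k\quad\text{for all }k .
$$

The profile is admissible by Lemma 1.

*Part 2.* Take admissible profiles whose utilities tend to $V>0$. Since $u_0\le KR_0/\sum_kp_0^k$, the leader's powers are bounded. Since $\varphi(0^+)=0$, we have $u_0\to0$ as $\mathbf p_0\to0$, uniformly in the followers' powers. So the leader's vectors stay away from $0$. The followers' powers are bounded by (5) and $T^k\le t^k/\zeta$.

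Pass to a convergent subsequence along which the sets $I_k$ are constant. The conditions of Lemma 1 hold in the limit, because the costs are continuous and bounded away from zero. The limit is admissible and attains $V$.

*Part 3.* Take $\rho h_i^k=g_i^k$ for all $i\ge1$ and all $k$. If $K<F$, two followers share a carrier. The bracket in (5) is then nonpositive, which is impossible. ∎

### C. Proof of Proposition 3

Let $k$ attain the maximum in (4) for $\bar{\mathbf p}$. Keep the leader's power on $k$ and set its other powers to zero. Lemma 3 with $\lambda=1$ gives a single-band $2\delta$-admissible profile with $T^k\le\bar T^k$. Since $t^k=\bar t^k$ and $\rho>0$, we get $y^k\le\bar y^k$. Thus the leader's SINR on $k$ has not decreased, and (4) gives the claim. ∎

### D. Proof of Proposition 4

We will use

$$
\xi\le z^3\le\tfrac1{512},\qquad \beta L=z^2,\qquad 2z+6\xi\le\eta\le3z .
$$

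All scores lie in $[\xi/F,\,3QF]$, so the ratio of any two is at most $e^L$. By (7), at every stage of a run, with $m=m(i)$,

$$
(v_i^m)^\beta\,\frac{P^m}{g_i^m}\le e^{\xi}\,(v_i^l)^\beta\,\frac{P^l}{g_i^l}\qquad\text{for all }l. \tag{10}
$$

**Step 1: the followers.** At the end of any completed run, $T^l=t^l+W^lP^l\in[(1-\xi)P^l,P^l]$. Hence $c_i^m\le P^m/g_i^m$ and $\gamma_i^m\ge e^{-\eta}$. This gives

$$
u_i\ge R_i\,\varphi(e^{-\eta})\,g_i^m/P^m .
$$

On the other hand, for every $l$, inequality (10) gives

$$
c_i^l\ge(1-2\xi)\frac{P^l}{g_i^l}\ge(1-2\xi)e^{-\xi-z^2}\frac{P^m}{g_i^m}.
$$

By Lemma 1, follower $i$ obtains at least the fraction

$$
(1-\omega(\eta))(1-3\xi-z^2)\ge1-\omega(3z)-2z^2
$$

of its best-response utility. This proves (i), provided some run is completed.

Steps 2–7 prove the following claim. Define the *range* of a profile as $\max_l\max\{T^l,g_0^lp_0^l\}/\sigma^2$.

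**Claim.** *For every $\xi$-stable profile $\bar{\mathbf p}$ of range at most $\Delta$, some run is completed and gives the leader at least $u_0(\bar{\mathbf p})/(1+\xi)$.*

**Step 2: choice of the run.** Let $\bar m(i)$ be a carrier as in (6) for $\bar{\mathbf p}$, and put $\bar A_l=\sum_{i:\bar m(i)=l}a_i^l$. Let $k$ attain the maximum in (4) for $\bar{\mathbf p}$. Write $\bar p$ and $\bar\gamma$ for the leader's power and SINR on $k$.

Since $(g_0^k+h_0^k)\bar p\le2\Delta\sigma^2$, there is a smallest grid point $p\ge\bar p$. If $\bar A_k>0$, let $\alpha=\max\{a_i^k:\bar m(i)=k\}$. Otherwise, let $\alpha$ be the smallest listed value for carrier $k$. We study the run for $(k,p,\alpha)$.

Put $\lambda=t^k/\bar t^k$. Then

$$
1\le\lambda\le\min\{1+\xi,\ p/\bar p\}.
$$

When $p$ is the first grid point, the bound $1+\xi$ follows from $h_0^kp\le\xi\sigma^2$.

Define $S^l=\lambda\bar T^l$ and $Y^l=\lambda\bar y^l$. By these definitions and (6),

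$$
t^l+\rho Y^l\le S^l\ \ \text{(with equality for }l=k),\qquad
Y^l\ge e^{-\xi}\bar A_lS^l. \tag{11}
$$

**Step 3: a weighted inequality.** Fix any stage of the run, and put

$$
r_l=\frac{P^l}{S^l},\qquad \mu_l=r_l^{1/\beta},\qquad A_l=\sum_{i:\,m(i)=l}a_i^l,
$$

$$
N_l=\sum_{i:\,m(i)=l}v_i^l,\qquad \bar N_l=\sum_{i:\,\bar m(i)=l}v_i^l,\qquad D_l=N_l-e^{2z}\bar N_l .
$$

For a follower $i$, write $m=m(i)$ and $\bar m=\bar m(i)$. By (6), $S^{\bar m}/g_i^{\bar m}\le e^\xi S^m/g_i^m$. Combining this with (10) for $l=\bar m$ gives

$$
r_m(v_i^m)^\beta\le e^{2\xi}\,r_{\bar m}(v_i^{\bar m})^\beta .
$$

Raise this to the power $1/\beta$ and sum over $i$. Since $\xi/\beta=z$, we obtain

$$
\sum_l\mu_lD_l\le0. \tag{12}
$$

**Step 4: the carriers $l\ne k$.** Put $\tau=t^l/S^l\in(0,1]$. By (11),

$$
\bar N_l\le\rho\bar A_l+\xi\le e^\xi(1-\tau)+\xi .
$$

Also $N_l\ge\rho A_l=e^\eta W^l\ge e^{2z+6\xi}W^l$, and (8) gives $W^l\ge1-\xi-\tau/r_l$. Hence

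$$
e^{-2z}D_l\ge e^{6\xi}(1-\xi-\tau/r_l)-e^\xi(1-\tau)-\xi .
$$

Suppose $r_l\ge e^{4\xi}$, so that $1/r_l\le1-3\xi$. The right side is affine in $\tau$. At $\tau=0$ it is at least $2\xi-6\xi^2\ge\xi$, and at $\tau=1$ it is at least $\xi$. Thus

$$
r_l\ge e^{4\xi}\ \Longrightarrow\ D_l\ge\xi. \tag{13}
$$

If instead $r_l<e^{4\xi}$, then $\mu_l<e^{4z}$ and $\mu_lD_l\ge-e^{6z}(e^\xi+\xi)\ge-3$. So in both cases

$$
\mu_lD_l\ge-3\qquad(l\ne k). \tag{14}
$$

**Step 5: the leader's carrier.** Put $y=e^{-\eta}A_kP^k$, so that $W^kP^k=\rho y$. At the end of the run, $y=y^k$. We distinguish two cases.

*Case 1: $A_k>e^{2z+3\xi}\bar A_k$.* Let $x=\bar A_k/\alpha$. By the choice of $\alpha$, either $x=0$ or $1\le x\le F$. We have

$$
\bar N_k\le Q(x+\xi),\qquad N_k\ge Q\min\{A_k/\alpha,\,2F\}.
$$

If $x\ge1$, then $N_k\ge Qe^{2z+3\xi}x$, because $e^{2z+3\xi}\le2$. Hence $D_k\ge Qe^{2z}(3\xi x-\xi)\ge Q\xi$.

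If $x=0$, then $A_k>0$ forces $A_k\ge\alpha$. Hence $D_k\ge Q(1-e^{2z}\xi)\ge Q\xi$.

So $D_k\ge3K$ in either case. By (12) and (14), $\mu_kD_k\le3(K-1)$. We conclude that $r_k<1$.

*Case 2: $A_k\le e^{2z+3\xi}\bar A_k$.* By (11),

$$
y\le e^{2z+4\xi-\eta}\,r_kY^k\le e^{-2\xi}r_kY^k\le(1-\xi)r_kY^k .
$$

Inequality (8) and the equality in (11) now give

$$
(1-\xi)r_k(t^k+\rho Y^k)\le t^k+\rho y\le t^k+(1-\xi)r_k\,\rho Y^k .
$$

Therefore $(1-\xi)r_k\le1$, and so $y\le Y^k$.

**Step 6: the run is completed.** In both cases $r_k\le e^{2\xi}$, so $\mu_k\le e^{2z}$ and

$$
\mu_kD_k\ge-e^{4z}Q(F+\xi)\ge-2QF .
$$

If $l\ne k$ and $r_l\ge e^{4\xi}$, then (12)–(14) give $\xi\mu_l\le3K+2QF\le3QF$. So $\mu_l\le e^L$ and $r_l\le e^{z^2}$.

Since $4\xi\le z^2$, every posted level at every stage satisfies

$$
P^l\le e^{z^2}S^l\le e^{z^2}(1+\xi)\Delta\sigma^2<2\Delta\sigma^2 .
$$

The run is never discarded, and it stops by Lemma 2.

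At the final stage, $y^k\le Y^k$. In Case 2 this was shown above. In Case 1 it follows from

$$
t^k+\rho y^k\le P^k<S^k=t^k+\rho Y^k .
$$

**Step 7: the leader's utility.** The leader's final SINR $\gamma$ satisfies

$$
\gamma\ge\frac{g_0^kp}{\sigma^2+\lambda\bar y^k}\ge\frac{p}{\lambda\bar p}\,\bar\gamma\ge\bar\gamma .
$$

If $p$ is not the first grid point, then $p\le(1+\xi)\bar p$, so $f(\gamma)/p\ge f(\bar\gamma)/((1+\xi)\bar p)$.

If $p$ is the first grid point, then $\bar\gamma\le\gamma\le\xi\le1$, and

$$
\frac{f(\gamma)}{p}=\varphi(\gamma)\frac{\gamma}{p}\ge\varphi(\bar\gamma)\frac{\bar\gamma}{\lambda\bar p}\ge\frac{f(\bar\gamma)}{(1+\xi)\bar p}.
$$

With (4), this proves the Claim.

**Step 8: parts (ii) and (iii).** Fix an admissible profile $\mathbf p^\circ$, with leader utility $U>0$. Put

$$
\Lambda=\frac{KR_0}{U},\qquad E=1+\frac{\Lambda\max_l(g_0^l+h_0^l)}{\sigma^2},\qquad \Delta_0=\frac{E^2}{\zeta}.
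$$

A leader whose total power exceeds $\Lambda$ obtains less than $U\le V$, whatever the followers do. Every admissible profile with total leader power at most $\Lambda$, including $\mathbf p^\circ$, is $\xi$-stable and has range at most $E/\zeta$. The Claim shows that some run is completed and that $u_0(\mathbf p)\ge V/(1+\xi)$. This proves (ii).

If $\delta=0$, the followers do not interact. Every leader vector then extends to an admissible profile, and (iii) follows from (ii).

If $\delta>0$, extend the given leader vector by Lemma 3, with $\bar{\mathbf p}=\mathbf p^\circ$. If its total power exceeds $\Lambda$, take any sufficiently large $\lambda$; the leader then obtains less than $V$. Otherwise take $\lambda=E$. The extension is $\xi$-stable with range at most $\Delta_0$, and the Claim applies. This proves (iii).

**Step 9: running time.** There are $O(KF\xi^{-1}\ln(2\Delta/\xi))$ runs. By Lemma 2, each has $O(KF\xi^{-1}\ln(2\Delta))$ steps, at an amortized cost of $O(K)$ operations per step.

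Now let the data be rational, and write poly for a polynomial in the input length. Clearly $\zeta\ge2^{-\mathrm{poly}}$. Fix the sets $I_k$ of some admissible profile. The conditions of Lemma 1 then define a nonempty rational polyhedron in the powers, which contains a point of polynomial bit length.

Doubling all the $t^l$ and all the followers' powers preserves these conditions and ensures $\mathbf p_0\ne0$. Take the result as $\mathbf p^\circ$. The standard $f$ is bounded below by a constant times $\min\{x,1\}^M$, so $U\ge R_02^{-\mathrm{poly}}$. Hence $\Delta_0\le2^{\mathrm{poly}}$.

It remains to treat the irrational quantities. The proof uses only (10) and $2z+6\xi\le\eta\le3z$, so $e^{-\eta}$ may be replaced by a rational number in the corresponding interval. Since $(1+\xi)(1+\xi^2/4)\le e^\xi$, the coefficients $b_i^l$ and the utilities compared in step 5 of the procedure may be computed to relative accuracy $\xi^2/10$. All numbers then have bit length polynomial in the input length and $1/\xi$. ∎

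### E. Proof of Proposition 5

Take $\sigma^2=1$, $\rho=\delta/(2G)$ and $\theta=\rho/3$. Then $(1+\theta)^2\le1+\rho$. The following gains give footprint $\delta$.

| Player | $g^1$ | $h^1$ | $g^l$ for $l\ge2$ | $h^l$ for $l\ge2$ |
|---|---|---|---|---|
| Leader | $1$ | $\theta/(2G)$ | $1/G$ | $K$ |
| Follower 1 | $1$ | $1$ | $1+\theta$ | $0$ |
| Follower 2 | $1+\theta$ | $2G(1+\theta)$ | $1$ | $0$ |

*Lower bound on $V$.* Let $p_0^1=3$, so that $t^1\le1+\theta$. For $l\ge2$, choose $p_0^l\le1/K$ with $t^l=(1+\theta)t^1$. Follower 1 uses carrier 1 with power $t^1$, and follower 2 uses carrier 2 with power $(1+\theta)t^1$.

All costs of follower 1 equal $t^1$. The cost of carrier 1 for follower 2 is $(1+\rho)t^1/(1+\theta)\ge(1+\theta)t^1$. So the profile is admissible. The leader has SINR $3/(1+t^1)\ge1$ on carrier 1 and total power at most $4$. Hence $V\ge R_0f(1)/4$.

*Upper bounds.* Put $\varepsilon=\theta/4=\delta/(24G)$. In both classes of profiles in the statement, the leader leaves some carrier $l$ unused, and every carrier used by a follower is a main carrier for this $\varepsilon$. By (4), the carriers $2,\dots,K$ have $f(\gamma_0^k)/p_0^k\le1/G$. So we may assume $l\ge2$, and it suffices to show that $y^1\ge G$ or $p_0^1\ge G$.

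Follower 1 has cost $1/(1+\theta)$ on $l$ and cost at least $1$ on carrier 1. Since $(1-\varepsilon)(1+\theta)>1$, it does not use carrier 1.

If follower 2 uses carrier 1, then Lemma 1 and the bound on $\delta$ give $\gamma_2^1\ge1/2$. Hence $y^1\ge G$.

Otherwise, carrier 1 has no followers, and the main carrier of follower 2 has cost at least $1$. Lemma 1 gives $t^1\ge(1+\theta)(1-\varepsilon)\ge1+\theta/2$. Hence $p_0^1\ge G$. ∎

### F. Proof of Proposition 6

We have $\varphi'(1)=0$ and $\varphi''(1)=f''(1)<0$, and $\varphi$ is increasing on $(0,1]$. So there is $\kappa_1>0$ with $\varphi(1-x)\le(1-\kappa_1x^2)\varphi(1)$ for $0\le x<1$. Put

$$
\kappa=\min\{1/8,\ \kappa_1/16\},\qquad \varepsilon=\kappa\delta^{2/3}=\kappa/d^2 .
$$

By Lemma 1, in an $\varepsilon$-admissible profile the SINR on a main carrier satisfies

$$
\gamma\ge1-\frac1{4d}. \tag{15}
$$

**The game.** Set

$$
\sigma^2=1,\qquad n=d^3=\frac1\delta,\qquad \rho=\frac{\delta}{4G},\qquad B=n+1,\qquad H=B(1+\delta)^d .
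$$

Then $(1+d^{-2})B\le H\le e^{1/4}B$.

Carrier 1 is special. For each variable, create a *chain* of $d+1$ further carriers, whose two ends represent the two literals of the variable. The leader has $g_0^1=1$ and $h_0^1=\rho$. On every other carrier it has $g_0^l=1/G$ and $h_0^l=K$.

A follower has $g=1/(4B)$ and $h=0$ on every carrier not mentioned in its description. There are four kinds of followers.

- *Link followers.* Each pair of consecutive carriers of a chain has $n$ followers, with $g=1$ and $\rho h=\delta$ on these two carriers.
- *End followers.* Each end of a chain has $n$ followers, with $g=1$ and $\rho h=\delta$ on that end. On carrier 1 they have $g=1/H$ and $h=0$.
- *Clause testers.* Each clause has one follower, with $g=1$ and $h=0$ on the ends representing its literals. On carrier 1 it has $g=1/B$ and $\rho h=\delta g$.
- *Chain testers.* Each chain carrier has one follower, with $g=1$ and $h=0$ there. On carrier 1 it has $g=1/H$ and $\rho h=\delta g$.

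Finally, add further carriers until $K\ge F+1$. The footprint is $\delta$.

**Satisfiable formulas.** Fix a satisfying assignment. Number the carriers of each chain $j=0,\dots,d$, starting from the true literal. The leader puts power $1$ on carrier 1 and none on the added carriers. On the $j$-th carrier of a chain it makes $t=(1+\rho)(1+\delta)^j\le2$. Its total power is at most $2$.

Place the followers as follows.

- The end followers of a true literal use their end. Those of a false literal use carrier 1.
- The link followers of the pair $(j-1,j)$ use $j$.
- Each clause tester uses the end of a true literal of its clause.
- Each chain tester uses its own chain carrier.

Choose their powers so that each has SINR $1$. Then $y^1=0$ and $T^1=1+\rho$. Each chain carrier has exactly $n$ followers with $h>0$. Each of them contributes a fraction $\delta/(1+\delta)=1/(n+1)$ of the level. So the $j$-th carrier of a chain has level

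$$
T_j=(1+\rho)B(1+\delta)^j .
$$

Every follower has cost at most $(1+\rho)H<4B$, so the carriers not mentioned in its description are worse. The remaining comparisons are as follows.

- A link follower has cost $T_j/(1+\delta)=T_{j-1}$, which equals the cost of its alternative.
- An end follower has cost $(1+\rho)H=T_d$ on carrier 1. This equals its cost on a false end and exceeds its cost on a true end.
- A clause tester has cost $(1+\rho)B$. This equals its cost on carrier 1 and is at most its cost on any end.
- A chain tester has cost at most $(1+\rho)H$, its cost on carrier 1.

The profile is therefore admissible. The leader has SINR $1$ on carrier 1, so $V\ge R_0f(1)/2$.

**The converse.** Suppose an $\varepsilon$-admissible profile has $u_0>R_0/G$. We show that the formula is satisfiable. By (4), $p_0^1<G$ and $y^1<G$, so

$$
T^1<1+2\rho G=1+\delta/2 .
$$

Fix a main carrier for each follower, and put $\chi=(1+\delta/2)/(1-\varepsilon)$. Since $\delta/2\le1/(4d^2)$ and $\varepsilon\le1/(8d^2)$, we have $\chi/(1-\varepsilon)<1+d^{-2}$. Consequently

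$$
\frac{\chi B}{1-\varepsilon}<H,\qquad \frac{\chi H}{1-\varepsilon}<4B. \tag{16}
$$

No tester has carrier 1 as its main carrier, since by (15) it would add at least $\delta/2$ to $T^1$. Comparison with carrier 1 shows that the main cost of a clause tester is at most $\chi B$, and that of a chain tester is at most $\chi H$. Both bounds are below $4B$. So the main carrier of a tester is one of its listed chain carriers, where its cost equals the level.

Call a literal *low* if its end has level at most $\chi B$. We have shown that every clause contains a low literal, and that every chain carrier has level at most $\chi H$.

By (16) and Lemma 1, every link follower has its main carrier in its own chain. For the same reason, every end follower of a low literal has its own end as main carrier.

Suppose both literals of some variable are low. Then $(d+2)n$ link and end followers have their main carriers among the $d+1$ carriers of that chain. Such a follower with SINR $\gamma$ contributes the fraction

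$$
\frac{\delta\gamma}{1+\delta\gamma}=\frac{\gamma}{n+\gamma}\ge\frac{1-1/(4d)}{n+1}
$$

of the level of its main carrier, by (15). Since $n+1\ge4d$ and $d\ge2$, these fractions add up to at least

$$
(d+2)\Big(1-\frac1{4d}\Big)\Big(1-\frac1{n+1}\Big)\ge(d+2)\Big(1-\frac1{2d}\Big)\ge d+1 .
$$

But on each of the $d+1$ carriers they add up to less than $1$, because $t^l>0$. This is a contradiction.

So no variable has two low literals. Making every low literal true satisfies all the clauses. ∎
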